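\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{frontmatter}
\title{Tight counterexamples to the $4/3$ correlation gap conjecture under approximate and sparse pairwise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The conjectured $4/3$ bound on the pairwise independent correlation gap is known to fail. We show that it fails under much weaker constraints and find the exact worst case under each. When correlation coefficients of magnitude up to $\rho$ are allowed, we determine the tight gap for every $\rho\in[0,1]$. It exceeds $4/3$ precisely when $\rho<\rho^*\approx0.314$. When pairwise independence is required only inside groups of size $k$, the tight gap is $1/(1-(1-1/k)^k)$, which is already $27/19$ for triples. When correlations are only required to be nonnegative, the $4/3$ bound is true. We also improve the best known lower bound for every $n\ge5$ from $640/479$ to $416/311$, with $27/20$ for six elements.
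\end{abstract}
\end{frontmatter}

\section{Introduction}
Consider a ground set $N=\{1,\dots,n\}$ and a monotone submodular function $f:2^N\to\mathbb{R}_+$. Thus the increment $f(S\cup\{i\})-f(S)$ is nonnegative and does not increase as $S$ grows. For a random set $S$ with marginal probabilities $\mb{x}\in[0,1]^n$, write $X_i$ for the indicator of $i\in S$ and $\nu_i=\sqrt{x_i(1-x_i)}$ for its standard deviation. Given $\sigma,\rho\in[0,1]$, the following is a linear program in the distribution of $S$:
\begin{equation}\label{eq:lp}
\begin{array}{rll}
f^{\sigma,\rho}(\mb{x})=\max & \E[f(S)]\\
\mbox{s.t.} & \E[X_i]=x_i, & \forall i\in N,\\
& \Cov(X_i,X_j)\le\rho\,\nu_i\nu_j, & \forall i<j,\\
& \Cov(X_i,X_j)\ge-\sigma\,\nu_i\nu_j, & \forall i<j.
\end{array}
\end{equation}
It confines all correlation coefficients to $[-\sigma,\rho]$. At one extreme, $f^{1,1}$ is the concave closure $f^+$. At the other, $f^{0,0}$ is the pairwise independent extension $f^{++}$. Define
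\[
\kappa(\sigma,\rho)=\sup_{n,f,\mb{x}}\ \frac{f^+(\mb{x})}{f^{\sigma,\rho}(\mb{x})}.
\]
Instances with $f^+(\mb{x})=0$ are excluded from all ratios.

Ramachandra and Natarajan conjectured that $f^+/f^{++}\le4/3$ \cite{RN25}, and later refuted this with a five element instance of ratio at least $640/479$ \cite{RN26}. Ramachandra \cite{R26} then proved that $\kappa(0,0)=e/(e-1)$. That value cannot be raised, since it is also the upper bound under mutual independence \cite{CCPV,ADSY}. Both results assume exact independence of every pair. We strengthen them by maximizing the denominator over much larger families of distributions, and we prove matching upper bounds.

The first result needs one function. Let $z_0\approx1.256$ be the positive root of $e^z=1+2z$. For $z\in[1,z_0]$, put
\begin{equation}\label{eq:yp}
y=2-\frac{2z}{e^z-1},\qquad p=\frac{z-1}{(z-1)+(1-y)}.
\end{equation}
As $z$ increases, $y$ increases from $2(e-2)/(e-1)>0.83$ to $1$, and $p$ increases from $0$ to $1$. Hence the equations
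\begin{equation}\label{eq:g}
\rho=py^2,\qquad g(\rho)=py+(1-p)(1-e^{-z})
\end{equation}
define a continuous function $g$ on $[0,1]$. Since $y>0.83>1-e^{-z}$, it increases strictly from $g(0)=1-1/e$ to $g(1)=1$.

\begin{theorem}\label{thm:approx}
If $0\le\rho\le\sigma\le1$, then $\kappa(\sigma,\rho)=1/g(\rho)$.
\end{theorem}

In particular, with correlations in $[-\rho,\rho]$ the $4/3$ bound fails if and only if $\rho<\rho^*=g^{-1}(3/4)\approx0.314$. The asymptotic theorem of \cite{R26} is the case $\rho=\sigma=0$. The failure is caused by the upper constraints in \eqref{eq:lp}. Without them the conjectured constant is correct.

\begin{theorem}\label{thm:pos}
For every $\sigma\in[0,1]$, $\kappa(\sigma,1)=4/(3+\sigma)$. The upper bound holds for all nonnegative monotone set functions, submodular or not.
\end{theorem}

Next we constrain only some of the pairs. The \emph{gap} then means $f^+(\mb{x})$ divided by the largest $\E[f(S)]$ over distributions with marginals $\mb{x}$ that satisfy the stated constraints. For real $\chi\ge2$, define
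\[
\psi(\chi)=1-\frac{\lfloor\chi\rfloor}{\chi}\Big(1-\frac1\chi\Big)^{\lfloor\chi\rfloor},
\]
so that $\psi(k)=1-(1-1/k)^k$ for integers $k$.

\begin{theorem}\label{thm:sparse}
Fix an integer $k\ge2$ and a graph $H$ with fractional chromatic number $\chi\ge2$.
\begin{enumerate}
\item[(i)] Let $N$ be the vertex set of any number of disjoint copies of $H$, and require $\Cov(X_i,X_j)\le0$ on edges only. The supremum of the gap is $1/\psi(\chi)$.
\item[(ii)] Let $N$ consist of any number of disjoint groups of size $k$, and require pairwise independence inside groups only. The supremum of the gap is $1/\psi(k)$. It is the same if mutual independence is required inside groups.
\item[(iii)] Require independence only on the edges of a graph of maximum degree at most $k-1$. The supremum of the gap over all such graphs, all coverage functions and all marginals is $1/\psi(k)$.
\end{enumerate}
\end{theorem}

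The function $r\alpha(1-\alpha)^r$ decreases strictly for $\alpha\in[1/(r+1),1/r]$, and $(1-1/r)^r$ increases with $r$. Therefore $\psi(\chi)<3/4$ exactly when $\chi>2$, that is, when $H$ is not bipartite. Counterexamples thus exist even when each element need only be independent of two others.

Finally, we improve the original bound in small dimensions.

\begin{proposition}\label{prop:small}
There are coverage instances with $f^+/f^{++}\ge416/311>640/479$ for $n=5$, and with $f^+/f^{++}\ge27/20$ for $n=6$.
\end{proposition}

\section{The counterexamples}\label{sec:lower}
This section proves all the lower bounds. Split $N$ into blocks $B_1,\dots,B_m$ and choose weights $\omega_i\ge0$ that sum to one in each block. The features are the tuples $(i_1,\dots,i_m)\in B_1\times\dots\times B_m$, with weights $\omega_{i_1}\cdots\omega_{i_m}$. An element covers the tuples in which it appears. The resulting coverage function is
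\begin{equation}\label{eq:f}
f(S)=1-\prod_{j=1}^m(1-t_j),\qquad t_j=\sum_{i\in B_j}\omega_iX_i.
\end{equation}
Give every element of $B_j$ the marginal $q_j$, where $\sum_jq_j=1$. Selecting $S=B_j$ with probability $q_j$ is feasible and always attains the largest value of $f$, so $f^+(\mb{x})=1$. As in \cite{RN26}, we bound the denominators by quadratic dual certificates.

\subsection{Bounded correlations}
Fix $\rho$, take $z,y,p$ from \eqref{eq:yp}--\eqref{eq:g}, and set
\[
a=e^{-z},\qquad b=\frac{1-a}{2y}<\frac12.
\]
By \eqref{eq:yp}, $by^2=1-a-az$. Completing the square gives
\begin{equation}\label{eq:square}
1-t+at+bt^2=a(1+z)+b(t-y)^2.
\end{equation}
At $t=y$ this says $y=1-a-az+ay+by^2$. Together with $py+(1-p)z=1$, it yields
\begin{equation}\label{eq:dualvalue}
g(\rho)=1-az+b\rho.
\end{equation}

\begin{lemma}\label{lem:cert}
For all $m\ge1$ and $t_1,\dots,t_m\in[0,1]$,
\[
\prod_j(1-t_j)+\sum_j(at_j+bt_j^2)\ge a(1+z).
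\]
\end{lemma}
\begin{proof}
Suppose first that some coordinate, say $t_1$, is at least $1-a$. Then
\[
\prod_j(1-t_j)\ge(1-t_1)\Big(1-\sum_{j>1}t_j\Big)\ge1-t_1-a\sum_{j>1}t_j,
\]
and \eqref{eq:square} at $t=t_1$ gives the claim.

Otherwise all coordinates are below $1-a$. The function
\[
\varphi(t)=\frac{-\ln(1-t)-t}{t^2}=\sum_{r\ge2}\frac{t^{r-2}}{r}
\]
is increasing, and \eqref{eq:square} at $t=1-a$ shows that $b\ge a\varphi(1-a)$. Hence $at_j+bt_j^2\ge-a\ln(1-t_j)$ for every $j$. With $L=-\sum_j\ln(1-t_j)$, the left side of the claim is at least $e^{-L}+aL$. This is minimized at $L=z$, where it equals $a(1+z)$.
\end{proof}

Take $m$ blocks of size $m$, with $\omega_i=x_i=1/m$. Any distribution feasible for $f^{1,\rho}(\mb{x})$ has $\E[t_j]=1/m$ and $\operatorname{Var}(t_j)\le(\rho+1/m)/m$. Thus $\sum_j\E[t_j^2]\le\rho+2/m$. Lemma~\ref{lem:cert} and \eqref{eq:dualvalue} give
\[
f^{\sigma,\rho}(\mb{x})\le f^{1,\rho}(\mb{x})\le1-az+b\Big(\rho+\frac2m\Big)\le g(\rho)+\frac1m.
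\]
Letting $m\to\infty$ proves $\kappa(\sigma,\rho)\ge1/g(\rho)$ for every $\sigma$.

For Theorem~\ref{thm:pos}, take two singleton blocks with marginals $1/2$. Then $\E[f(S)]=3/4-\Cov(X_1,X_2)\le(3+\sigma)/4$, so $\kappa(\sigma,1)\ge4/(3+\sigma)$.

\subsection{Few constrained pairs}
Put $\alpha=1/\chi\le1/2$ and $r=\lfloor\chi\rfloor$. By definition, $\alpha$ is the largest number such that some random stable set of $H$ contains each vertex with probability at least $\alpha$. By linear programming duality, there is a probability vector $\omega$ on the vertices that gives every stable set weight at most $\alpha$.

Use $m$ copies of $H$ as the blocks in \eqref{eq:f}, with these weights and with $x_i=1/m$. Let $e(S)$ count the edges inside $S$. We claim that for all $S\subseteq N$,
\begin{equation}\label{eq:graphcert}
f(S)\le1-(1-\alpha)^r\Big(1+r\alpha-\sum_jt_j\Big)+e(S).
\end{equation}
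If $e(S)=0$, then every $t_j$ lies in $[0,\alpha]$. Both sides are affine in each $t_j$, so it suffices to check points with $l$ coordinates equal to $\alpha$ and the others zero. There the claim becomes $(1-\alpha)^{l-r}\ge1-(l-r)\alpha$, which is Bernoulli's inequality for an integer exponent. The case $l=0$ also shows that the right side of \eqref{eq:graphcert} is always at least $e(S)$. As $f\le1$, this settles the case $e(S)\ge1$.

Nonpositive covariances on the edges give $\E[e(S)]\le|E(H)|/m$. Taking expectations in \eqref{eq:graphcert},
\[
\E[f(S)]\le\psi(\chi)+\frac{|E(H)|}{m}.
\]
Letting $m\to\infty$ proves the lower bound in Theorem~\ref{thm:sparse}(i). The choice $H=K_k$ proves the lower bounds in (ii) and (iii).

\subsection{Five and six elements}
We now prove Proposition~\ref{prop:small}, using uniform weights in each block.

For $n=5$, take the blocks $\{1,3\},\{2\},\{4,5\}$. Then $4f$ is the function of \cite{RN26}. We keep their certificate and change the marginals to $\mb{x}=(7,9,7,10,10)/26$. With $A=X_1+X_3$, $B=X_4+X_5$ and $C=X_2$, let
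\[
\begin{aligned}
Q={}&\tfrac72-\tfrac32(A+B)-\tfrac72C+CA+\tfrac32CB\\
&+\tfrac12(AB-X_1X_3-X_4X_5).
\end{aligned}
\]
The difference $4(1-f)-Q$ equals $(A+B-1)(A+B-2)/4$ when $C=0$, and $(A-B)(A-B+1)/4$ when $C=1$. Both are nonnegative at integers. Pairwise independence gives $\E[Q]=105/104$, so $f^{++}(\mb{x})\le311/416$.

For $n=6$, take three blocks of size two and $x_i=1/3$. Let $K=|S|$, and let $D$ count the blocks contained in $S$. Then
\begin{equation}\label{eq:six}
72(1-f(S))+17D\ge66-30K+11\binom K2,
\end{equation}
as Table~\ref{tab:six} verifies. Under pairwise independence, $\E[K]=2$, $\E[\binom K2]=5/3$ and $\E[D]=1/3$. Hence $72(1-f^{++}(\mb{x}))\ge56/3$, that is, $f^{++}(\mb{x})\le20/27$.

\begin{table}[htbp]
\caption{The two sides of \eqref{eq:six}.}\label{tab:six}
\begin{center}\small
\begin{tabular}{lccccccc}
$K$ & 0&1&2&3&4&5&6\\ \hline
Least left side & 72&36&17&9&17&34&51\\
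Right side & 66&36&17&9&12&26&51
\end{tabular}
\end{center}
\end{table}

\section{Matching upper bounds}\label{sec:upper}
Throughout this section, $T$ is a random set with marginals $\mb{x}$ and $\E[f(T)]=f^+(\mb{x})$. The next lemma bounds two sampling schemes in terms of the same shares $c_i$. A loss in one scheme can then be offset, element by element, by a gain in the other. Write $[i]=\{1,\dots,i\}$.

\begin{lemma}\label{lem:shares}
Let $h$ be monotone submodular with $h(\emptyset)=0$, and put $c_i=\E[h(T\cap[i])-h(T\cap[i-1])]\ge0$.
\begin{enumerate}
\item[(i)] If $\Pp(i\in S\mid T)\ge u_i$ whenever $i\in T$, then $\E[h(S)]\ge\sum_iu_ic_i$.
\item[(ii)] If $\zeta_1\ge\dots\ge\zeta_n\ge0$ and $S$ contains each $i$ independently with probability $1-e^{-\zeta_ix_i}$, then $\E[h(S)]\ge\sum_i(1-e^{-\zeta_i})c_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and submodularity give
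\[
h(S)\ge h(S\cap T)\ge\sum_{i\in S\cap T}\big(h(T\cap[i])-h(T\cap[i-1])\big).
\]
Taking expectations, first conditionally on $T$, proves (i).

For (ii) and $0\le t\le\zeta_1$, let $P_t=\{i:\zeta_i>t\}$, which is an initial segment of $N$. Let $S_t\subseteq P_t$ be independent of $T$ and contain each $i\in P_t$ independently with probability $1-e^{-(\zeta_i-t)x_i}$. The function $\Phi(t)=\E[h(S_t)]$ is continuous, and away from the points $\zeta_i$,
\[
\begin{aligned}
-\Phi'(t)&=\sum_{i\in P_t}x_i\,\E[h(S_t\cup\{i\})-h(S_t)]\\
&\ge\E[h(S_t\cup(T\cap P_t))-h(S_t)]\\
&\ge\sum_{i\in P_t}c_i-\Phi(t).
\end{aligned}
\]
Thus $-(e^{-t}\Phi(t))'\ge e^{-t}\sum_{i\in P_t}c_i$. Integrate over $[0,\zeta_1]$ and use $\Phi(\zeta_1)=0$.
\end{proof}

\subsection{Bounded correlations}
We need a statement about a single element, which is proved in the Appendix.

\begin{lemma}\label{lem:one}
Fix $\rho\in[0,1]$ and the corresponding $p$. For every $x\in(0,1)$ there are $u,v\in[0,1]$ and $w\in(0,1)$ with the following properties. A random variable equal to $u,v,w$ with respective probabilities $px,\ p(1-x),\ 1-p$ has mean $x$ and variance $\rho x(1-x)$, and
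\begin{equation}\label{eq:one}
pu+(1-p)\big(1-(1-w)^{1/x}\big)\ge g(\rho).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
It remains to show that $f^{\rho,\rho}(\mb{x})\ge g(\rho)f^+(\mb{x})$. Elements with $x_i\in\{0,1\}$ are deterministic and can be absorbed into $f$. Since $g(\rho)\le1$, we may also subtract $f(\emptyset)$. So assume that $0<x_i<1$ for all $i$ and that $f(\emptyset)=0$.

Take $u_i,v_i,w_i$ from Lemma~\ref{lem:one} at $x=x_i$. Put $\zeta_i=-\ln(1-w_i)/x_i$, and number the elements so that $\zeta_1\ge\dots\ge\zeta_n$. Independently of $T$, toss one coin with probability $p$ of heads, and let
\[
G_i=\begin{cases}
u_i&\mbox{on heads, if } i\in T,\\
v_i&\mbox{on heads, if } i\notin T,\\
w_i&\mbox{on tails.}
\end{cases}
\]
Given $T$ and the coin, put each $i$ in $S$ independently with probability $G_i$. The marginals are $\E[G_i]=x_i$. For $i\ne j$, conditional independence and the Cauchy--Schwarz inequality give
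\[
|\Cov(X_i,X_j)|=|\Cov(G_i,G_j)|\le\rho\,\nu_i\nu_j.
\]
Hence $S$ is feasible. Apply Lemma~\ref{lem:shares} with $h=f$, using (i) on heads and (ii) on tails. By \eqref{eq:one} and $\sum_ic_i=f^+(\mb{x})$,
\[
\begin{aligned}
\E[f(S)]&\ge\sum_ic_i\big(pu_i+(1-p)(1-e^{-\zeta_i})\big)\\
&\ge g(\rho)f^+(\mb{x}).
\end{aligned}
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Start with $\sigma=0$. If $x_i>3/4$, let $\tau_i=x_i$. Otherwise put $\beta_i=x_i/(4(1-x_i))\le3/4$, and let $\tau_i=3/4$ when $i\in T$ and $\tau_i=\beta_i$ when $i\notin T$. Draw $U$ uniformly from $[0,1]$, independently of $T$, and set $S=\{i:U\le\tau_i\}$.

The marginals are $\E[\tau_i]=x_i$. The event $U\le3/4$ is independent of $T$ and forces $S\supseteq T$. Hence $\E[f(S)]\ge\frac34f^+(\mb{x})$ for every nonnegative monotone $f$.

Consider a pair with $x_i\le x_j$. Its joint probability is $\E[\min(\tau_i,\tau_j)]$. If $x_j>3/4$, then $\tau_i\le\tau_j$ always, so this probability is $x_i\ge x_ix_j$. Otherwise $\beta_i\le\beta_j\le3/4$. The minimum is then at least $\beta_j$ when $i\in T$ and equals $\beta_i$ when $i\notin T$, so
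\[
\E[X_iX_j]\ge x_i\beta_j+(1-x_i)\beta_i=\frac{x_i}{4(1-x_j)}\ge x_ix_j.
\]
All covariances are therefore nonnegative.

For general $\sigma$, use $T$ with probability $\sigma$ and $S$ otherwise. The two have equal marginals, so their covariances mix linearly and the mixture is feasible for $f^{\sigma,1}$. Its value is at least $(\sigma+\frac34(1-\sigma))f^+(\mb{x})=\frac{3+\sigma}{4}f^+(\mb{x})$.
\end{proof}

\subsection{Few constrained pairs}
Call a random set $R$ a \emph{$\gamma$-sample} if it can be coupled with $T$ so that $\Pp(i\in R\mid T)\ge\gamma$ whenever $i\in T$. For a fixed set $A$, Lemma~\ref{lem:shares}(i) with $h(\cdot)=f(A\cup\cdot)-f(A)$ gives
\[
\E[f(A\cup R)]-f(A)\ge\gamma\,(f^+(\mb{x})-f(A)).
\]
By induction, independent $\gamma_l$-samples $R_l$ satisfy
\begin{equation}\label{eq:rounds}
\E\Big[f\Big(\bigcup_lR_l\Big)\Big]\ge\Big(1-\prod_l(1-\gamma_l)\Big)f^+(\mb{x}).
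\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(i) With $\alpha$ and $r$ as before, put $\gamma_1=\dots=\gamma_r=\alpha$ and $\gamma_{r+1}=1-r\alpha\in[0,\alpha)$. By the definition of $\alpha$, followed by thinning, the union of the copies of $H$ has a random stable set $I_l$ containing each vertex with probability exactly $\gamma_l$. Let $R_l=T_l\cap I_l$, where the $T_l$ are copies of $T$ and all the sets $T_l,I_l$ are independent. By \eqref{eq:rounds}, the union $S_0$ of the $R_l$ has expected value at least $\psi(\chi)f^+(\mb{x})$.

No $R_l$ contains both ends of an edge $ij$, so
\[
\begin{aligned}
\Pp(i,j\notin S_0)&=\prod_l(1-\gamma_lx_i-\gamma_lx_j)\\
&\le\Pp(i\notin S_0)\,\Pp(j\notin S_0).
\end{aligned}
\]
Also $\Pp(i\in S_0)\le\sum_l\gamma_lx_i=x_i$. Add elements independently to raise the marginals to $\mb{x}$. This does not lower $f$, and it multiplies both sides of the displayed inequality by the same factor. The final covariance on every edge is thus nonpositive.

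(ii) We construct a $(1/k)$-sample whose indicators are mutually independent in each group. Given $T$, draw $U_i$ uniformly from $(0,x_i)$ if $i\in T$, and from $(x_i,1)$ otherwise. Each $U_i$ is then uniform on $(0,1)$. In each group choose a leader $\ell$ uniformly, independently of everything else, and set
\[
W_\ell=-\tfrac1k\ln(1-U_\ell),\qquad W_i=W_\ell+\xi_i\quad(i\ne\ell),
\]
where the $\xi_i$ are fresh independent exponential variables of rate one.

Whichever leader is chosen, $W_\ell$ is exponential of rate $k$. By memorylessness, the $k$ variables $W_i$ of a group have the law of independent exponentials of rate one: we have generated the position of their minimum, its value, and the excesses over it. Let
\[
R=\{i:W_i\le-\tfrac1k\ln(1-x_i)\},
\]
with an infinite threshold if $x_i=1$. Its indicators are mutually independent in each group, and $\Pp(i\notin R)=(1-x_i)^{1/k}$. A leader that lies in $T$ also lies in $R$, so $R$ is a $(1/k)$-sample.

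The union of $k$ independent copies of $R$ has marginals $\mb{x}$ and is mutually independent in each group. By \eqref{eq:rounds}, its expected value is at least $\psi(k)f^+(\mb{x})$. This proves both upper bounds in (ii).

(iii) Colour the graph properly with $k$ colours. On each colour class, let $S$ agree with its own independent copy of $T$. This distribution is feasible. Suppose a feature is covered by $T$ with probability $q$, and by the part of $T$ in class $l$ with probability $q_l$. Then $\sum_lq_l\ge q$, and $S$ covers the feature with probability
\[
1-\prod_l(1-q_l)\ge1-(1-q/k)^k\ge\psi(k)\,q,
\]
by the arithmetic--geometric mean inequality and concavity. Sum over the features with their weights.
\end{proof}

\section{Remarks}
The constant $4/3$ first arose for $f(S)=\min(|S|,1)$ in \cite{RN23}, which is the source of our two element example. It was proved for all monotone submodular functions with $n\le3$ in \cite{RN25}, and with $n=4$, by computer, in \cite{R26}. The closest earlier work is \cite{RN26} and \cite{R26}. The use of quadratic certificates follows both, and the idea of a coverage instance with identical marginals on many large blocks is from \cite{R26}. Product set systems of this kind go back to Feige \cite{Feige}. Table~\ref{tab:status} places the present results beside the known ones.

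\begin{table}[htbp]
\caption{Tight worst case gap over all dimensions.}\label{tab:status}
\begin{center}\small
\begin{tabular}{lcc}
Constraint & Gap & Reference\\ \hline
Mutual independence & $e/(e-1)$ & \cite{CCPV,ADSY}\\
Pairwise independence & $e/(e-1)$ & \cite{R26}\\
Correlations in $[-\rho,\rho]$ & $1/g(\rho)$ & Theorem \ref{thm:approx}\\
Correlations at most $\rho$ & $1/g(\rho)$ & Theorem \ref{thm:approx}\\
Correlations at least $-\sigma$ & $4/(3+\sigma)$ & Theorem \ref{thm:pos}\\
Nonpositive on copies of $H$ & $1/\psi(\chi)$ & Theorem \ref{thm:sparse}\\
Independence in groups of $k$ & $1/\psi(k)$ & Theorem \ref{thm:sparse}
\end{tabular}
\end{center}
\end{table}

Several tools in Section~\ref{sec:upper} are standard. Lemma~\ref{lem:shares}(i) is the ordered marginal argument used, for example, in \cite{CVZ}. Lemma~\ref{lem:shares}(ii) adapts the Poisson clock proof of \cite{CCPV} to unequal running times. The recursion behind \eqref{eq:rounds} is that of the greedy algorithm \cite{NWF}.

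Simply mixing $T$ with the product distribution guarantees a fraction $\rho+(1-\rho)(1-1/e)$ of $f^+$. Theorem~\ref{thm:approx} shows that this is not quite optimal: it reaches $3/4$ at $\rho=1-e/4\approx0.320$, which is larger than $\rho^*$.

We do not determine the exact pairwise independent gap for any fixed $n\ge5$. Proposition~\ref{prop:small} gives lower bounds only, which pass to larger $n$ by adding elements of marginal zero. Also open are the value of $\kappa(\sigma,\rho)$ for $\sigma<\rho<1$, and whether Theorem~\ref{thm:sparse}(iii) extends to all monotone submodular functions.

\subsection*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
Put $d=z-y$, so that $z-1=pd$ and $1-y=(1-p)d$. Since $d=z\coth(z/2)-2$ increases with $z$, we have $d\le z_0-1$. From $e^{1.26}>3.52$ we get $z_0<1.26$. Hence
\begin{equation}\label{eq:num}
\begin{gathered}
d<0.26,\qquad z-1<0.26,\qquad y>0.83,\\
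a=e^{-z}\ge(1+2z_0)^{-1}>0.28.
\end{gathered}
\end{equation}
Let $\eta=x(1-x)$ and $s=\sqrt{y^2-d(1-y)\eta}\in(0,y]$. Define
\[
\begin{aligned}
u&=x-(1-y)\eta+s(1-x),\\
v&=x-(1-y)\eta-sx,\\
w&=x+(z-1)\eta.
\end{aligned}
\]
Then $0\le x(y-s)\le v\le u\le1$, and $1-w=(1-x)(1-(z-1)x)$ lies in $(0,1)$.

On the branch of probability $p$, the random variable has mean $x-(1-y)\eta$ and variance $s^2\eta$. Since $p(1-y)=(1-p)(z-1)$, its overall mean is $x$. The means of the two branches differ by $d\eta$, so its overall variance is
\[
ps^2\eta+p(1-p)d^2\eta^2=py^2\eta=\rho\eta.
\]

It remains to check \eqref{eq:one}. From $s\ge s^2/y=y-d(1-y)\eta/y$,
\[
\begin{aligned}
u&\ge y+(1-y)x^2-\frac{d(1-y)\eta(1-x)}{y}\\
&\ge y-\frac{d(1-y)x}{y}.
\end{aligned}
\]
The factorization of $1-w$ gives $\ln(1-w)\le-zx-x^2/2$. As $e^{-x/2}\le1-x/3$ on $[0,1]$,
\[
1-(1-w)^{1/x}\ge1-ae^{-x/2}\ge1-a+\frac{ax}{3}.
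\]
Using $p(1-y)=(1-p)(z-1)$ again, the left side of \eqref{eq:one} is at least
\[
g(\rho)+(1-p)\,x\Big(\frac a3-\frac{d(z-1)}{y}\Big).
\]
By \eqref{eq:num}, $a/3>0.09>d(z-1)/y$, which completes the proof.
\end{proof}

\end{document}
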